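# Source-channel separation for two-way interactive communication can fail by an unbounded factor over independent channels with memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two users hold dependent i.i.d. sources, and each wants to reproduce the other's source within a given distortion. They interact over two one-way channels which are independent of each other. For memoryless channels, source-channel separation is known to be optimal. We allow memory inside blocks of consecutive uses, with finite alphabets and a schedule of uses fixed in advance. With blocks of two uses, we construct channels and sources for which separation needs an arbitrarily large multiple of the channel uses needed by joint coding. With blocks of three uses, independent channels can reproduce coupling. Every discrete memoryless two-way channel with positive capacity in both directions is matched by an independent pair, after rescaling and within a factor $1+\epsilon$, in its capacity region and in all source-channel problems at once. If one of the two channels is noiseless, the worst-case loss of separation is exactly a factor $2$.

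## I. Introduction

User 1 observes an i.i.d. source $X_1$, and User 2 observes an i.i.d. source $X_2$ which may depend on $X_1$. A channel $\mathcal C_1$ runs from User 1 to User 2, and an independent channel $\mathcal C_2$ runs back. Agarwal [1] shows that separation is optimal when both channels are memoryless, and proposes coupled channels and channels with memory as directions for research. We show that the second question contains the first, and that the separation theorem has no extension to general channels with memory, even up to a constant factor.

Section II formulates the problem for channels whose memory is confined to blocks. Section III splits any discrete memoryless coupled channel into two independent channels. Section IV analyzes arbitrary codes over this pair. Section V proves that the pair is equivalent to the coupled channel, up to a number of bits per block which is doubly logarithmic in the alphabet size (Theorem 1). Section VI proves that the loss of separation is unbounded with blocks of two uses (Theorem 2), and that its worst case is exactly $2$ when one channel is noiseless (Theorem 3).

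Coupled two-way channels were introduced by Shannon [2], and no computable general formula for their capacity region is known. Two-way lossy source coding is due to Kaspi [3]; see also [4]. Our channels have in-block memory in the sense of Kramer [5]. By Section V, approximating the capacity region of a pair of independent links with in-block memory is at least as hard as approximating Shannon's region for a channel with positive capacity in both directions.

Separation over two independent memoryless channels was also proved by Maor and Merhav [6]. It holds for all networks of independent memoryless links, by Tian et al. [7] and by Jalali and Effros [8]; the latter build on network equivalence [9]. For a single source, it is known for a class of finite-state channels with deterministic feedback [10]. For coupled channels, it holds in special cases and fails in others [2], [11], [12]. Its failure on a single link in [13] involves information-unstable sources and channels. In our examples the sources are i.i.d., there is no coupling, and each link by itself is a memoryless channel on blocks.

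The construction uses ideas from cryptography. The one-time authentication tags are standard [14]. Lemma 1 is a list version of the non-malleability studied in [15], [16]. Stateful devices were used for secure computation in [17], and protocols that prevent hidden signalling were studied in [18]. Here the two channels must authenticate each other with no common secret, and every message between them passes through users who cooperate to defeat them.

## II. The mathematical formulation of the problem for channels with memory

All alphabets are finite, and logarithms are to base $2$.

A channel has **period** $L$ if its uses are grouped into consecutive **sessions** of $L$ uses, as follows. Each session has its own noise variable, and these variables are i.i.d. The output of a use is a function of its position in the session, the noise of the session, and the inputs of the session so far. Period $1$ means memoryless. The channels $\mathcal C_1,\mathcal C_2$ have a common period. Their noises are independent of each other and of the users' data.

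A **code with $M$ sessions** uses each channel $ML$ times, according to any schedule fixed in advance. Each input is a function of the sender's data and of the outputs the sender has received. As in [1], idle slots cost nothing. An idle channel keeps its state. Two simultaneous uses can be performed one after the other, so we take every code to be staggered, with one use per slot. The sequence of outputs of $\mathcal C_i$ is $V_i$.

A **coupled channel** is a memoryless channel $W(y_1,y_2|u_1,u_2)$, where User $i$ enters $u_i$ and sees $y_i$. For such a channel, a session is one use.

The capacity region $\mathrm{Cap}$ consists of the rate pairs, in bits per session, which are achievable for independent messages with vanishing average error. Fully adaptive codes are allowed. This region is compact and convex.

A **problem** consists of a source pair $(X_1,X_2)$, distortion measures $d_i(x_i,\hat x_i)$, and levels $D_1,D_2$. The cost of joint coding, $r_J$, is the infimum of those $r$ for which the following holds: for every $\delta>0$, some code for $n$ source symbols with $M\le rn$ sessions has expected per-symbol distortions at most $D_i+\delta$.

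A **protocol** $\Pi$ is a finite sequence of random variables, each generated by one user from that user's source symbol and the earlier variables. Let $\mathcal R$ be the set of pairs $(\rho_1,\rho_2)$ such that, for every $\delta>0$, some protocol satisfies
$$I(X_1;\Pi|X_2)\le\rho_1+\delta,\qquad I(X_2;\Pi|X_1)\le\rho_2+\delta,$$
and admits reproductions $\hat x_1(X_2,\Pi)$, $\hat x_2(X_1,\Pi)$ with distortions at most $D_i+\delta$. Kaspi's theorem ([3]; [4, Theorem 20.7]) says that $\mathcal R$ is the rate region for the problem over noiseless links, when any finite number of rounds is allowed. Consequently, a protocol for blocks of $n$ symbols also gives a point of $\mathcal R$, after division by $n$.

The cost of separation is
$$r_S=\inf\{r:\ \mathcal R\cap r\,\mathrm{Cap}\neq\emptyset\}.$$
Thus separation may use the best interactive source code together with the best adaptive channel code.

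We use two elementary facts. For distributions $P,Q$ and an event $A$, data processing gives
$$P(A)\log\frac1{Q(A)}\le D(P\|Q)+1.\tag{1}$$
Also, $\Pr(\Pi=\pi|x_1,x_2)$ is a function of $(x_1,\pi)$ times a function of $(x_2,\pi)$. Hence independent inputs remain independent given $\Pi$.

## III. Split channel

Fix $\ell\ge2$, and put
$$k=\lceil\log\ell\rceil,\quad d=10^4\ell,\quad J=8d\,4^k,\quad \mathbb A=\{0,1\}^d,\quad \mathbb B=\{0,1\}^{2000\ell}.$$

The first ingredient is a short tag $h(a,b)$ for a message $b$ under a key $a$. Seeing the tag of $b$ under a modified key should not help to tag another message under the true key. Some exceptions are unavoidable, since the modified key can be used to signal $k$ bits. The lemma confines the exceptions to a short list.

**Lemma 1.** There is a function $h:\mathbb A\times\mathbb B\to\{0,1\}^k$ with the following property. For every $E\subseteq\mathbb A$ with $|E|\ge2^{d/2}$ and every $\psi:E\to\mathbb A$, there is a set $\Lambda(E,\psi)\subseteq\mathbb B$ of size at most $2J$ such that, for $a$ uniform on $E$,
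$$\Pr[h(\psi(a),b)=\tau,\ h(a,b')=\tau']\le2^{1-k}\Pr[h(\psi(a),b)=\tau]+4^{-k}\tag{2}$$
for all distinct $b,b'\notin\Lambda(E,\psi)$ and all $\tau,\tau'$.

*Proof.* Choose $h$ uniformly at random. Fix $(E,\psi)$ with $|E|=e$. Fix $J$ quadruples $(b_j,b_j',\tau_j,\tau_j')$ in which the $2J$ messages are distinct, and condition on all the columns $h(\cdot,b_j)$.

Let $n_j$ count the $a\in E$ with $h(\psi(a),b_j)=\tau_j$. Let $N_j$ count those which also satisfy $h(a,b_j')=\tau_j'$. The $N_j$ are independent binomial variables, and
$$\mathbb E\,2^{N_j}=(1+2^{-k})^{n_j}\le2^{2^{1-k}n_j}.$$
Quadruple $j$ violates (2) when $N_j>2^{1-k}n_j+4^{-k}e$. By Markov's inequality, all $J$ quadruples do so with probability at most $2^{-J4^{-k}e}=2^{-8de}$.

There are at most $2^{2de}$ choices of $(E,\psi)$ and $2^{4dJ}$ choices of quadruples. Since $e\ge2^{d/2}\ge J$, the union bound gives at most $\sum_{e\ge1}2^{-2de}<1$. So some $h$ has no such family of $J$ violations.

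For this $h$ and any $(E,\psi)$, take a maximal family of disjoint violating pairs $\{b,b'\}$. Their union is the required set. ∎

Let $W$ be a coupled channel whose alphabets have at most $2^\ell$ letters. By repeating input letters, assume that both input alphabets are $\{0,1\}^\ell$. Write the outputs as $\ell$-bit strings. Strings are added bitwise modulo $2$.

Put $K_2=1000\ell$, $K_3=100\ell$ and $K_4=10\ell$. For $s=2,3,4$, a key $\kappa_{s-1}=(\alpha,\beta)$ is a pair of elements of the field of size $2^{K_s}$. The tag of a message $m$, padded to $K_s$ bits, is $g(\kappa_{s-1},m)=\alpha m+\beta$. Note that $\kappa_1\in\mathbb B$.

The noise of a session of $\mathcal C_1$ is $(\kappa_0,\kappa_2,\xi,\Phi)$, and that of $\mathcal C_2$ is $(\kappa_1,\kappa_3,\eta)$. All components are independent. The keys are uniform, with $\kappa_0\in\mathbb A$. The pads $\xi,\eta$ are uniform $\ell$-bit strings. The random table $\Phi$ has entries $\Phi(u_1,u_2)$ distributed as $W(\cdot,\cdot|u_1,u_2)$.

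The three uses in a session of $\mathcal C_1$ are called steps $0,2,4$, and those of $\mathcal C_2$ are called steps $1,3,5$. In the table, primed symbols are inputs, which the sender may choose freely.

| Step | Input | Test | Output |
|---|---|---|---|
| 0 | $u_1$ | none | $\kappa_0$ |
| 1 | $u_2,\ \kappa_0'$ | none | $m_1=\kappa_1,\ \ t_1=h(\kappa_0',m_1)$ |
| 2 | $m_1'=\kappa_1',\ t_1'$ | $t_1'=h(\kappa_0,m_1')$ | $m_2=(\xi,\kappa_2),\ \ t_2=g(\kappa_1',m_2)$ |
| 3 | $m_2'=(\xi',\kappa_2'),\ t_2'$ | $t_2'=g(\kappa_1,m_2')$ | $m_3=(u_2+\xi',\eta,\kappa_3),\ \ t_3=g(\kappa_2',m_3)$ |
| 4 | $m_3'=(v',\eta',\kappa_3'),\ t_3'$ | $t_3'=g(\kappa_2,m_3')$ | $y_2,\ \ m_4=y_1+\eta',\ \ t_4=g(\kappa_3',m_4)$ |
| 5 | $m_4',\ t_4'$ | $t_4'=g(\kappa_3,m_4')$ | $m_4'+\eta$ |

In step 4, $(y_1,y_2)=\Phi(u_1,v'+\xi)$. If a test fails, that step and all later steps of its session output $\bot$.

We call this pair the **split channel** of $W$. Its two members are independent and have period $3$. Suppose that the users take the steps in the order $0,1,\ldots,5$ and forward each key, message and tag unchanged. Then they obtain exactly one use of $W$ with inputs $u_1,u_2$.

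We also need a **short pair**, of period $2$. Delete steps 4 and 5. Let step 0 carry one extra noiseless bit. Let step 2, when its test passes, also output the inner product $\langle u_1,\xi\rangle$ modulo $2$. The short pair does not depend on $W$.

## IV. Staggered codes over the split channel

Fix any code with $M$ sessions over the split channel or the short pair, and any joint distribution of the users' data. We describe each step by a note, and show that the notes are short on average.

A session of $\mathcal C_1$ and a session of $\mathcal C_2$ are **partners** if step 1 of the latter is immediately followed by step 2 of the former. A session has at most one partner. Each step $s\ge2$ has one of three statuses.

- It is **rejected** if it outputs $\bot$.
- It is **faithful** if it is not rejected, step $s-1$ of a partner has already taken place, that step was faithful (when $s\ge3$), and $m_{s-1}'$ equals that step's $m_{s-1}$.
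- Otherwise it is **forged**.

The **note** of step 0 is empty, and the note of step 1 is $t_1$. The note of a step $s\ge2$ contains its status. If the step is forged, the note also contains $m_{s-1}'$ and, for $s\ge3$, the letter $u_i$ of its session. In the short pair, each extra output bit is added to the note of its step.

The **window** of a step $s\ge2$ consists of the steps between steps $s-2$ and $s$ of its session. These all belong to the other channel, so every step lies in at most one window. Step $s-2$ *opens* the window, and releases the key $\kappa_{s-2}$ which step $s$ uses in its test.

Two facts follow from the table.

**(F1)** The output of a step which is not faithful is a function of its note and the noise of its own session. This includes steps 0 and 1.

**(F2)** The output of a faithful step $s$ is a function of its note, the noises of the two partners, and their letters $u_1,u_2$. The keys of the partner session enter only through $t_s=g(\kappa_{s-1},m_s)$, for $s\le4$. If this step lies in a window, then $u_1,u_2$ were chosen before the key of that window was released.

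For the last assertion, step $s-1$ of the partner belongs to the channel which is idle in the window. It is therefore no later than the opening step, and steps 0 and 1 of the partners are no later than it.

Next we attach a **list** to every step 2. Let $a=\kappa_0$ be the key of its session. Let $O$ be the notes in its window, omitting the note of the partner's step 1. These notes are determined by User 2's data and received outputs, the earlier statuses, and the keys of $\mathcal C_2$.

User 2 receives nothing during the window. So, with everything else fixed, $O$ is a function of $a$. So is the input $\kappa_0'=\psi(a)$ of the partner's step 1; if there is no partner, put $\psi=0$. Let $E$ be the set of keys which give the observed value of $O$. The list is $\Lambda(E,\psi)$ if $|E|\ge2^{d/2}$, and is empty otherwise.

A forgery is **listed** if it occurs at a step 2 and $m_1'$ is in the list. All other forgeries are **unlisted**.

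Encode the notes as follows. The tag $t_1$ and the extra bits are written out. Two bits give the status and say whether a forgery is listed. A listed forgery is followed by its index in the list, in $\lceil\log2J\rceil$ bits. An unlisted forgery at step $s$ is followed by the rest of its note, in $\lambda_s$ bits, where
$$\lambda_2=2000\ell,\quad\lambda_3=202\ell,\quad\lambda_4=23\ell,\quad\lambda_5=2\ell.$$
For a decoder who knows the list, this is a prefix code.

**Lemma 2.** The expected total length $T$ of the encoded notes satisfies $T<cM\log\ell$, where $c$ is an absolute constant.

*Proof.* Fix a step $s\ge2$, and let $w$ be the expected length of the notes in its window.

*Steps $s\ge3$.* Put $\kappa=\kappa_{s-2}$ and $K=K_{s-1}$. Let $\omega$ consist of the data and all noise components other than $\kappa$. Let $O$ be the notes in the window.

The list of any step 2 in this window is determined by $\omega$. Indeed, the window of that step 2 is either empty or ends with the step which released $\kappa$. In the first case the list is a constant. In the second case, the releasing step is either the partner's step 1, whose note was omitted in defining the list, or a step 3, whose note does not involve $\kappa_3$. Hence $H(O|\omega)\le w$.

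We claim that, for every $o$,
$$\Pr(O=o,\ \text{step $s$ is forged}\mid\omega)\le2^{-K}.\tag{3}$$
The output which released $\kappa$ went to the other user, so what the sender knew before the window is a function of $\omega$.

Suppose first that $o$ shows step $s-1$ of the partner to be faithful. By (F1) and (F2), the sender's input $(m',t')$ is a function of $\omega$, $o$ and $t=g(\kappa,m)$, where $m=m_{s-1}$ is fixed by $\omega$. A forgery requires $m'\ne m$ and $t'=g(\kappa,m')$. For each of the $2^K$ values of $t$, at most one key satisfies both tag equations.

In every other case, $(m',t')$ is a function of $(\omega,o)$, and $2^K$ keys pass the test. There are $2^{2K}$ keys in all, which proves (3).

Let $F$ indicate a forgery. By (3), $K\Pr(F=1)\le H(O,F|\omega)\le w+1$. Since $\lambda_s\le K/2$,
$$\lambda_s\Pr(\text{step $s$ is forged})\le(w+1)/2.\tag{4}$$

*Step 2.* Let $a,O,E,\psi$ be as in the definition of the list. Let $b$ be the partner's key $\kappa_1$; if there is no partner, let $b$ be an independent uniform element of $\mathbb B$. Let $\omega$ consist of the data and all noise components other than $a$ and $b$.

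Given $(\omega,O)$, the key $a$ is uniform on $E$, and $b$ is independent and uniform. Also
$$\mathbb E[d-\log|E|]=H(O|\omega)\le w,$$
so $\Pr(|E|<2^{d/2})\le2w/d$.

By (F1) and (F2), User 1's input $(b',\tau')$ is a function of $\omega$, $O$, $b$ and $\tau=h(\psi(a),b)$. Suppose that $|E|\ge2^{d/2}$ and that $b$ is outside the list. Summing (2) over $\tau$, the probability that the test passes with $b'\neq b$ and $b'$ outside the list is at most $3\cdot2^{-k}$.

The probability that $b$ is in the list is at most $2J/|\mathbb B|$. With a partner, an accepted $b'=b$ is faithful. Without one, $b'=b$ has probability $1/|\mathbb B|$. Therefore
$$\lambda_2\Pr(\text{unlisted forgery})\le\lambda_2\Big(\frac{2w}d+\frac4\ell\Big)\le\frac w2+8000.\tag{5}$$

*Summation.* The windows are disjoint, so their values of $w$ sum to at most $T$. By (4) and (5),
$$T\le M\big(k+\lceil\log2J\rceil+8012\big)+T/2 .$$
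Since $T$ is finite and $\log J=O(\log\ell)$, the lemma follows. ∎

## V. Equivalence with the coupled channel

**Theorem 1.** Let $W$ be a coupled channel with alphabets of size at most $2^\ell$, $\ell\ge2$. Its split channel consists of two independent channels of period $3$, with input and output alphabets of size $2^{O(\ell)}$, and has the following properties.

(a) One session of each channel can be operated as one use of $W$.

(b) For any code with $M$ sessions and any distribution of the data, $B$ independent executions of the code can be simulated using $BM$ uses of $W$, shared randomness, and at most $cBM\log\ell$ noiseless bits. The total variation distance between the real and simulated joint laws of the data and outputs tends to zero as $B\to\infty$.

*Proof.* Part (a) was observed in Section III. For (b), we first simulate one execution exactly, with the notes delivered for free.

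The shared randomness contains all keys of all sessions. It also contains a uniform $\ell$-bit string $\bar\xi$ for each session of $\mathcal C_1$, and a uniform $\ell$-bit string $\bar\eta$ for each session of $\mathcal C_2$. The original encoders see only their data and the simulated outputs.

At each step the sender computes the note and delivers it. This is possible because the sender knows the keys, the earlier statuses, and the message which ought to be forwarded. The receiver produces the output as follows.

- At a step which is not faithful, the receiver follows the table, as (F1) permits. A pad first needed at this step is set to $\xi=\bar\xi$ or $\eta=\bar\eta$. At a forged step 4, User 2 samples $W$ privately.
- At a faithful step 2, User 2 sets $\xi=\bar\xi+u_2$ and follows the table, using the shared $\kappa_1$.
- At a faithful step 3, the users enter the partners' letters $u_1,u_2$ into $W$, and store their outputs $y_1,y_2$. User 1 sets $\eta=\bar\eta+y_1$, and produces $m_3=(\bar\xi,\eta,\kappa_3)$ with its tag.
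- At a faithful step 4, User 2 produces $y_2$ and $m_4=\bar\eta$ with its tag.
- At a faithful step 5, User 1 produces $y_1$.

At any other step 3, the users make a dummy use of $W$. So $W$ is used $M$ times, at fixed moments.

To check the law, modify the real system by drawing $(y_1,y_2)$ already at a faithful step 3. Use this draw if step 4 is faithful, and draw afresh if step 4 is forged. The early draw is hidden until it is used, so this changes nothing.

In the simulation, each pad is a fresh uniform string, shifted by a value determined earlier. It is therefore uniform and independent of the data, the keys, the past, and the early draw. Afterwards $\bar\xi$ is used only in place of $u_2+\xi$, and $\bar\eta$ only in place of $y_1+\eta$. By induction over the steps, the data, keys, notes and outputs have the same joint law in both systems.

Now run $B$ executions in parallel, as in the stacking argument of [9]. By the Slepian–Wolf theorem [19], the $B$ notes of a step can be delivered with vanishing error at any rate above the conditional entropy of the note given the receiver's knowledge. User 2 knows the keys, and hence can compute every list. So this conditional entropy is at most the expected length of the encoded note. There are $6M$ steps, and Lemma 2 completes the proof. ∎

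**Corollary 1.** Suppose that the coupled channel $W$ has positive capacity in each direction, and let $\epsilon>0$. There are an integer $N$ and a pair of independent channels of period $3$ such that
$$N\,\mathrm{Cap}(W)\subseteq\mathrm{Cap}\subseteq(1+\epsilon)N\,\mathrm{Cap}(W),$$
and such that, for all problems simultaneously,
$$\frac{r_J(W)}{1+\epsilon}\le Nr_J\le r_J(W),\qquad\frac{r_S(W)}{1+\epsilon}\le Nr_S\le r_S(W).$$

*Proof.* Take the split channel of $W^{\otimes N}$. Running $N$ copies of a code for $W$ in parallel gives the first inclusion and $Nr_J\le r_J(W)$.

Conversely, the noiseless bits in Theorem 1(b) are sent in at most $6M$ batches. Each batch can be carried over $W$ at a fixed positive rate, with error vanishing as $B\to\infty$. A session then costs $N+O(\log N)$ uses of $W$, which is less than $(1+\epsilon)N$ for large $N$.

For a source-channel code, both distortions, averaged over the $B$ executions, are close to their means with probability tending to one. Some value of the shared randomness preserves this property. Since distortions are bounded, $r_J(W)\le(1+\epsilon)Nr_J$.

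For a channel code with rates $R_i$ and error probability $\epsilon'$, Fano's inequality leaves at most $1+\epsilon'MR_i$ bits of uncertainty about each message. One more Slepian–Wolf batch in each direction removes it, at a cost per session which vanishes as $M\to\infty$ and $\epsilon'\to0$. Fixing the shared randomness gives the second inclusion.

The bounds on $r_S$ follow from the two inclusions. ∎

## VI. Source-channel separation

### A. Memory in both directions

**Theorem 2.** For every $\ell\ge2$, consider the short pair, which consists of independent channels of period $2$ with input and output alphabets of size $2^{O(\ell)}$. There are finite sources and a $\{0,1\}$-valued distortion measure $d_1$, with $d_2=0$, such that:

(a) a joint code achieves zero distortion for $n$ symbols with $n+1$ sessions;

(b) separation with $r$ sessions per symbol requires
$$D_1\ge\frac12-\frac{5cr\log\ell+11}{2\ell}-2^{-\ell/6}.$$

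In particular, for $D_1=0$ and $\ell\to\infty$, we have $r_J\le1$ and $r_S=\Omega(\ell/\log\ell)$.

*Proof.* Let $Z$, $Q$, and $\Theta_j$ for $j\in\{0,1\}^\ell$ be independent uniform $\ell$-bit strings. Put
$$X_1=(Z,\Theta),\qquad X_2=(Q,\Theta_Q).$$
A reproduction of $X_1$ is a triple $(\hat\jmath,\hat\theta,\hat y)$. Its distortion is $0$ if $\hat\theta=\Theta_{\hat\jmath}$ and $\hat y=\langle Z,\hat\jmath\rangle$, and is $1$ otherwise.

*The joint code.* For each symbol, run a faithful session with $u_1=Z$ and $u_2=Q$. User 2 receives $\langle Z,\xi\rangle$. User 1 receives $Q+\xi$, and sends $\langle Z,Q+\xi\rangle$ as the extra bit of the next session. User 2 adds the two bits and outputs $(Q,\Theta_Q,\langle Z,Q\rangle)$. This proves (a).

*The capacity region.* Let the data be independent messages $\mu_1,\mu_2$. Use the exact simulation in the proof of Theorem 1, with no use of $W$ and with $\eta=\bar\eta$ always. Let a genie insert the bit $\langle u_1,\xi\rangle$ into its note. Let $\Omega$ be the shared randomness.

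Everything User 2 computes, including $V_1$ and the lists, is a causal function of $\mu_2$, $\Omega$ and the notes of $\mathcal C_1$. Hence
$$I(\mu_1;V_1|\mu_2)\le H(\text{notes of }\mathcal C_1\mid\mu_2,\Omega),$$
and the right side is at most the expected length of these notes. The same holds in the other direction. By Lemma 2 and Fano's inequality,
$$R_1+R_2\le c\log\ell\quad\text{for all }(R_1,R_2)\in\mathrm{Cap}.\tag{6}$$

*The source coding region.* Take a protocol with distortion $D$. Put $\rho_1=I(X_1;\Pi|X_2)$, $\rho_2=I(X_2;\Pi|X_1)$ and $\rho=\rho_1+\rho_2$.

If $X_1$ and $\Pi$ were conditionally independent given $X_2$, the event $\{\hat\jmath\ne Q,\ \hat\theta=\Theta_{\hat\jmath}\}$ would have probability at most $2^{-\ell}$. By (1), its true probability is at most $(\rho_1+1)/\ell$. Therefore
$$\Pr(\hat y=\langle Z,Q\rangle)\ge1-D-(\rho+1)/\ell.\tag{7}$$

Let $\Gamma=(\Theta,\Pi,\hat y)$, regarding $\hat y$ as a last message from User 2. Given $\Gamma$, the variables $Z$ and $Q$ are independent. Call their conditional laws $p_1,p_2$, and put $\Delta_i=\ell-H(p_i)$. Then
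$$\mathbb E(\Delta_1+\Delta_2)=I(Z,Q;\Pi,\hat y|\Theta)\le I(Q;\Pi|\Theta,Z)+I(Z;\Pi|\Theta,Q)+1\le\rho+1.$$

The strings with $p_i$-probability above $2^{-2\ell/3}$ form at most a fraction $2^{-\ell/3}$ of all strings. By (1), their total $p_i$-mass is at most $3(\Delta_i+1)/\ell$. The rest of $p_i$ has Euclidean norm at most $2^{-\ell/3}$. The matrix $\big((-1)^{\langle z,j\rangle}\big)$ has operator norm $2^{\ell/2}$ (Lindsey's lemma; see [20]). Averaging over $\Gamma$ gives
$$2\Pr(\hat y=\langle Z,Q\rangle)-1\le3(\rho+3)/\ell+2^{-\ell/6}.\tag{8}$$

By (7) and (8), $D\ge\frac12-\frac{5\rho+11}{2\ell}-2^{-\ell/6}$. This passes to all points of $\mathcal R$, and (6) gives (b). ∎

Distortion $1/2$ is achievable in this problem without communication. So, for any fixed $r$ and large $\ell$, separation gains almost nothing from the channels, while joint coding is exact.

Theorems 1 and 2 also hold if both channels must be used in every slot, at the price of doubling the periods. Pad each session with uses that have constant output. The faithful order of steps is then available, and the converses hold for every schedule.

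### B. One noiseless direction

**Theorem 3.** If $\mathcal C_2$ is noiseless and $\mathcal C_1$ has any period, then $r_S\le2r_J$ for every problem. The constant $2$ cannot be lowered, even for period $2$.

*Proof of the bound.* Let $\mathcal C_2$ carry $w$ bits per session, and take a joint code for $n$ symbols with $M$ sessions.

The outputs $(V_1,V_2)$, in time order, form a protocol for $(X_1^n,X_2^n)$. This is because the conditional law of the next output of a channel depends only on that channel's inputs and earlier outputs. Also, $V_2$ is a function of $(X_2^n,V_1)$. So the rates of this protocol satisfy
$$n\rho_1=I(X_1^n;V_1|X_2^n),\qquad n\rho_2\le Mw.$$

Fix $x_2^n$ with $I(X_1^n;V_1|X_2^n=x_2^n)\ge n\rho_1$. If User 2 always behaves as though the source were $x_2^n$, repeated executions of the code form a memoryless channel from $x_1^n$ to $V_1$. Thus $(n\rho_1/M,0)\in\mathrm{Cap}$. Also $(0,w)\in\mathrm{Cap}$.

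By time sharing, $(\rho_1,\rho_2)\in(2M/n)\,\mathrm{Cap}$. Let the excess distortion tend to zero, and use compactness of $\mathrm{Cap}$. ∎

*Proof of tightness.* Let $\sigma$ be a large integer, and put $m=\sigma^2$, $w=m+\sigma$ and $q=2^m$. A line will mean a non-vertical line in $\mathbb F_q^2$.

The first use in a session of $\mathcal C_1$ outputs a uniformly random function $\kappa$ from lines to $\{0,1\}^w$. The second use takes a point $p=(x,y)$, a table $z\in\{0,1\}^{\mathbb F_q}$, and a string $v\in\{0,1\}^w$. If exactly one line through $p$ has $\kappa$-value $v$, and this line has slope $j$, the output is $(x,z_j)$. Otherwise it is $\bot$. The channel $\mathcal C_2$ carries $w/2$ bits per use.

Let a point $P$, a slope $S$, a table $Z$, and strings $\Theta_j\in\{0,1\}^{m^2}$ for $j\in\mathbb F_q$ be independent and uniform. Put $X_1=(P,Z,\Theta)$. Let $X_2$ consist of $\Theta_S$ and the line through $P$ with slope $S$.

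A reproduction $(\hat x,\hat\jmath,\hat\theta,\hat z)$ has distortion $0$ if $\hat x$ is the first coordinate of $P$, $\hat\theta=\Theta_{\hat\jmath}$ and $\hat z=Z_{\hat\jmath}$. Otherwise it has distortion $1$. Take $D_1=2^{-\sigma}$ and $d_2=0$.

*The joint code.* User 2 sends the $\kappa$-value $v$ of the line in $X_2$, and User 1 enters $(P,Z,v)$. Another line through $P$ has the same value with probability at most $q2^{-w}=2^{-\sigma}$. Thus $r_J\le1$.

*The source coding region.* We show that $\rho_1+\rho_2\ge(2-o(1))m$ as $\sigma\to\infty$. We may assume $\rho_1\le2m$.

The first coordinate of $P$ is uniform given $X_2$, so Fano's inequality gives $\rho_1\ge(1-o(1))m$. As in (7), $\hat z=Z_S$ with probability $1-o(1)$.

Put $\Gamma=(P,\Theta,\Pi)$. Given $\Gamma$, the variables $Z$ and $S$ are independent, and $\hat z$ is a function of $S$. Moreover,
$$q-H(Z|\Gamma)\le\rho_1,\qquad m-H(S|\Gamma)\le\rho_2.$$
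For each value $\gamma$ of $\Gamma$, let $\mathcal S$ be the set of slopes $j$ with $H(Z_j|\Gamma=\gamma)\le1/2$. Then $\mathbb E|\mathcal S|\le2\rho_1\le4m$.

When $S\notin\mathcal S$, the guess $\hat z$ differs from $Z_S$ with conditional probability above $0.1$. Hence $\Pr(S\notin\mathcal S)=o(1)$, and
$$H(S|\Gamma)\le1+\log(1+4m)+o(m).$$
So $\rho_2\ge(1-o(1))m$.

*The capacity region.* Take a code for independent messages $\mu_1,\mu_2$. Let $O_i$ be what $\mathcal C_2$ carries between the two uses in session $i$ of $\mathcal C_1$. Let $\omega_i$ consist of the messages and the noises of earlier sessions.

Given $(\omega_i,O_i)$, User 1's next input is fixed, and $\kappa$ is uniform on a set $E$ which User 2 knows. Let $\Delta=wq^2-\log|E|$, and put $\Delta_i=\mathbb E\Delta=H(O_i|\omega_i)$. The symbols carried by $\mathcal C_2$ before $O_i$ are functions of $\omega_i$. Hence $H(V_2|\mu_1,\mu_2)\ge\sum_i\Delta_i$, and
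$$I(\mu_2;V_2|\mu_1)\le Mw-\sum_i\Delta_i.\tag{9}$$

For $\kappa$ uniform on $E$, let $\pi(p)$ be the maximum over $v$ of the probability that some line through $p$ has value $v$. Let $v_p$ attain this maximum. Let $\Lambda$ consist of $m$ points with the largest values of $\pi$.

Consider first the event that a line through two points of $\Lambda$ has a value in $\{v_p:p\in\Lambda\}$. For unconditioned $\kappa$, it has probability at most $m^32^{-w}\le2^{-m}$. By (1), its probability on $E$ is at most $(\Delta+1)/m$.

Next, for $p\in\Lambda$, consider the event that a line through $p$ and no other point of $\Lambda$ has value $v_p$. Its unconditioned probability is at most $2^{-\sigma}$. These $m$ events concern disjoint sets of entries of $\kappa$, and the entropy deficits of these sets sum to at most $\Delta$. By (1), one of the events has probability at most $(\Delta/m+1)/\sigma$ on $E$.

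It follows that every $p\notin\Lambda$ satisfies
$$\pi(p)\le\frac{\Delta+1}m+\frac{\Delta/m+1}\sigma.$$

User 2 knows $\Lambda$. Describe the second output by saying whether it is $\bot$, comes from a point in $\Lambda$, or comes from another point. The last two cases need a further $1+\log m$ and $1+m$ bits, respectively. So its entropy given User 2's knowledge is at most
$$3+\log m+(m+1)\Big(\frac{\Delta_i+1}m+\frac{\Delta_i/m+1}\sigma\Big)=(1+O(1/\sigma))\Delta_i+O(\sigma).$$

The first output of a session is independent of the messages and the past. Thus the sum of these bounds is an upper bound on $I(\mu_1;V_1|\mu_2)$. Add (9), and use $\sum_i\Delta_i\le Mw$. By Fano's inequality, $R_1+R_2\le m+O(\sigma)$ on $\mathrm{Cap}$. Therefore $r_S\ge2-o(1)$. ∎

## VII. Recapitulation and research directions

Recapitulation: For independent channels with in-block memory, the worst-case ratio $r_S/r_J$ is $2$ when one channel is noiseless, and is infinite when both may have period $2$. It equals $1$ for memoryless channels [1], [6]. With period $3$, independent channels approximate every discrete memoryless coupled channel with positive capacity in both directions.

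Research directions: When one channel has memory and the other is noisy but memoryless, the worst-case ratio is at least $2$, and we do not know whether it is finite. Our examples are specially constructed, have growing alphabets, and use a function $h$ which is not explicit. It would be useful to know the loss for particular families, such as additive Gaussian channels with coloured noise. It is also open whether independent links with memory can reproduce coupled channels with three or more users.
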